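# Moment Selection by Penalized Empirical Likelihood without Separation: The Oracle Property at Almost All Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle theorems for moment selection assume that the doubtful conditions are finite in number or that their violations are not too small. We remove both requirements for independent observations from a fixed distribution. A trusted set of conditions identifies the parameter, and each of countably many doubtful conditional restrictions may hold on only part of the covariate space. The moment functions are smooth in the parameter and have an envelope with $2+\delta$ moments. We construct a penalized empirical likelihood estimator that is asymptotically at least as precise as an oracle knowing every valid unconditional moment and every open region of validity. This holds, together with validity of the likelihood ratio confidence regions, outside an exceptional set of sample sizes whose logarithmic measure can be made to grow arbitrarily slowly. The result is sharp: the exceptional set can be made negligible for given weights on the sample sizes if and only if the partial sums of the weights are slowly varying. Under additional boundary, correlation and information conditions, a second estimator matches the oracle along all sample sizes, except with a prescribed small probability.

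## 1. Introduction

Many statistical models specify a parameter $\theta_0\in\mathbb R^p$ only through equations $E f(Z,\theta_0)=0$. The generalized method of moments (GMM) [1] and empirical likelihood (EL) [2] combine such equations efficiently. An additional correct equation can lower the variance, while a false one can destroy consistency. It is therefore natural to divide the equations into a trusted set, called set-1, and a doubtful set, called set-2, and to let the data choose from the second.

Liao [3] did this by shrinking the mean of each doubtful function towards zero in the GMM criterion. Song [4] developed the EL version. His main result, Theorem 8, is an *oracle property* for a fixed distribution and a finite set-2. The valid conditions are selected with probability tending to one, and the estimator has the limiting covariance $\Sigma^*$ of the EL estimator that uses exactly those conditions.

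Later work enlarged set-2 under a separation condition. Cheng and Liao [5] allow $r=o(n^{1/3})$ conditions whose smallest violation is of larger order than $\sqrt{r/n}$. Chang, Shi and Zhang [6] allow more conditions than observations, and state their oracle result under a lower bound on the smallest violation (their condition (3.6)). In a treatment effect model, Gao et al. [7] let validity depend on covariates, again with a lower bound on the smallest nonzero bias. Such bounds fail when the violations tend to zero quickly along a sequence of conditions, or fade out at the edge of a region of validity.

We prove an oracle theorem with no separation condition. It keeps the fixed-distribution asymptotics of [4] and gives the following.

1. Under smoothness and moment assumptions alone, one estimator is at least as precise as an oracle that knows infinitely many valid conditions, including those valid only on a subregion. The oracle covariance $\Sigma$ satisfies $\Sigma\le\Sigma^*$ and can be smaller by an arbitrary factor. The conclusion holds outside an explicit, thin set of sample sizes (Theorem 4). In the setting of [4] that set is finite.
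2. We determine exactly which weighted densities of the exceptional set can be made zero (Theorem 5). Logarithmic density can, and natural density cannot.
3. The oracle cannot be strengthened to one that knows arbitrary measurable regions of validity (Theorem 6).
4. Under a further regularity assumption, which involves no separation, a data-driven variant matches the oracle along all sample sizes except with probability $\varepsilon$ (Theorem 7).

The main idea is that a false condition with mean $b$ causes harm only while $\sqrt n|b|$ is of moderate size. Earlier its bias is negligible, and later it is detected. If conditions are introduced slowly, these periods cover very little of the logarithmic time axis.

The papers [5, 6] allow the distribution to change with $n$ and use many more conditions at once, and we make no claim in that regime. Oracle estimators are also known to behave badly along drifting distributions [8]. Section 4 addresses this defect.

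Section 2 defines the estimator and Section 3 contains the main results. Section 4 treats the data-driven choice of resolution, and Section 5 gives two examples. All proofs are in the appendix.

## 2. Methodology

Let $Z_1,\dots,Z_n$ be independent with law $P$, and let $\mathbb P_n$ denote the sample average. Set-1 is
$$E\,g(Z,\theta_0)=0,\qquad g=(g_1,\dots,g_q)'.$$
Set-2 consists of functions $\rho_j(Z,\theta)$, $1\le j\le k$, where $k=\infty$ is allowed. Given a covariate $X=X(Z)\in[0,1)^d$ with arbitrary distribution, define the violation
$$\beta_j(X)=E[\rho_j(Z,\theta_0)\mid X].$$
The model of [4] is the case of finite $k$ and constant $X$.

A *cell of level* $m\ge1$ is a half-open dyadic cube of side $2^{-m}$ in $[0,1)^d$. Let $A_j$ be the union of the cells on which $\beta_j(X)=0$ almost surely. It contains every relatively open set on which $\beta_j$ vanishes.

Let $\mathcal F_0=\{g_1,\dots,g_q\}$. To obtain $\mathcal F_m$ from $\mathcal F_{m-1}$, add $\rho_m$ if $m\le k$, and add the functions $\rho_j1_Q(X)$ for $j\le\min(k,m)$ and all cells $Q$ of level $m$. The only tuning sequence is a nondecreasing resolution $m_n\to\infty$ with $m_n=o(\log n)$. Put
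$$K_n=|\mathcal F_{m_n}|=n^{o(1)},\qquad \tau_n=K_n/\sqrt n .$$
Let $\tilde\theta$ be a preliminary estimator computed from set-1.

*Selection.* Say that $f\in\mathcal F_{m_n}$ *passes* if $|\mathbb P_nf(\cdot,\tilde\theta)|\le\tau_n$. Equivalently, SCAD thresholding [9] at $\tau_n$ sets its estimated mean to zero. The retained set $\hat S$ consists of

- all of $\mathcal F_0$;
- each $\rho_j$ that passes;
- each $\rho_j1_Q$ such that $\rho_j1_{Q'}$ passes for every cell $Q'\subseteq Q$ of level at most $m_n$.

Write $\hat A_j$ for the union of the cells retained for $\rho_j$.

*Estimation.* For $S\subseteq\mathcal F_{m_n}$, stack its members into a vector $f_S$ and define
$$\ell_S(\theta)=\sup_\lambda\Big\{\sum_{i=1}^n\log\big(1+\lambda'f_S(Z_i,\theta)\big)-\frac{n|\lambda|^2}{2K_n}\Big\},$$
where $\log x=-\infty$ for $x\le0$. Let $\hat\theta_S$ minimize $\ell_S$ over $\Theta_n=\{\theta\in\Theta:|\theta-\tilde\theta|\le\tau_n\}$. Our estimator and likelihood ratio statistic are
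$$\hat\theta=\hat\theta_{\hat S},\qquad R_n(\theta)=2\ell_{\hat S}(\theta)-2\ell_{\hat S}(\hat\theta).$$

Unlike the estimator in [4], this one separates selection from estimation. Approximating a conditional restriction by growing sets of instruments follows [10, 11]. Regularization of the multiplier appears in [12, 13], and here it removes the need for a nonsingular covariance matrix.

## 3. Asymptotic Theory

**Assumption 1.** (i) $Eg(Z,\theta_0)=0$, the matrix $E\,\partial g(Z,\theta_0)/\partial\theta'$ has rank $p$, and $\sqrt n(\tilde\theta-\theta_0)=O_p(1)$.

(ii) On a ball in $\Theta$ centred at $\theta_0$, each $g_l$ and $\rho_j$ is bounded in absolute value by $F(Z)$ and has an $H(Z)$-Lipschitz gradient in $\theta$. Here $EH<\infty$ and $EF^{2+\delta}<\infty$ for some $\delta>0$.

The conditions of [4] imply Assumption 1 with $\delta=1$, taking $\tilde\theta$ to be a set-1 GMM estimator. The assumption does not restrict the smoothness, sparsity or smallness of the $\beta_j$.

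**Theorem 2 (Rate and Selection).** *Under Assumption 1, $\hat\theta-\theta_0=O_p(K_n/\sqrt n)$. For each $j$, with probability tending to one, $\rho_j$ is retained if and only if $E\rho_j(Z,\theta_0)=0$. Moreover, with $P_X$ the law of $X$,*
$$P_X(A_j\setminus\hat A_j)+P_X(\hat A_j\cap\{\beta_j\ne0\})\to_p0 .$$

We now define the oracle. The *valid* functions are the linear combinations of

- the $g_l$;
- the $\rho_j$ with $E\rho_j(Z,\theta_0)=0$;
- the products $h(X)\rho_j$ with $h$ bounded and zero off $A_j$.

Put $\dot f=-E\nabla_\theta f(Z,\theta_0)$. Let $\mathcal K$ be the closure in $L^2(P)\times\mathbb R^p$ of the pairs $(f(\cdot,\theta_0),\dot f)$ with $f$ valid. For $u\in\mathbb R^p$, the set $\{\varphi:(\varphi,u)\in\mathcal K\}$ is closed, affine and, by Assumption 1(i), nonempty. Its element of least norm is linear in $u$, and we write it as $u'\psi$.

We call $\psi$ the oracle influence function and put $\Sigma=E\psi\psi'$. Thus $\Sigma$ is the infimum of the efficient GMM or EL covariances over finite collections of valid functions, as in Chamberlain's bound [10]. In particular $\Sigma\le\Sigma^*$, with equality in the model of [4].

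The next assumption is used only for exact equivalence with the oracle. Put $\sigma_j^2(X)=E[\rho_j^2\mid X]$ and $D_j(X)=E[\nabla_\theta\rho_j\mid X]$, both at $\theta_0$.

**Assumption 3.** (i) For each $j$, $\beta_j(X)\neq0$ almost surely on $\{X\notin A_j\}$.

(ii) Almost surely $\sigma_j>0$ for all $j$, and for some constant $C$ and all finitely supported $a$,
$$C^{-1}\sum_ja_j^2\sigma_j^2\le E\Big[\Big(\sum_ja_j\rho_j(Z,\theta_0)\Big)^2\,\Big|\,X\Big]\le C\sum_ja_j^2\sigma_j^2 .$$

(iii) $\sum_jE\big(|D_j|^2/\sigma_j^2\big)<\infty$.

Part (i) holds if the boundary of $\{\beta_j=0\}$ has probability zero. Part (ii) bounds the conditional correlations, and part (iii) makes the total information in set-2 finite. None of them bounds a violation from below.

With $b_f=Ef(Z,\theta_0)$, define the *exceptional set* of sample sizes
$$\mathcal N=\{n:\ K_n^{-2}<\sqrt n\,|b_f|\le2K_n\ \text{ for some }f\in\mathcal F_{m_n}\}.$$

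**Theorem 4 (Oracle Property).** *Suppose Assumption 1 holds. For every $N$,*
$$\sum_{n\in\mathcal N,\ n\le N}\frac1n\le K_N(3+6\log K_N).\tag{1}$$
*Statements (a) and (b) hold as $n\to\infty$ outside $\mathcal N$.*

*(a) Every subsequence has a further subsequence along which $\sqrt n(\hat\theta-\theta_0)\to_d\mathrm N(0,\Sigma_\infty)$ for some $\Sigma_\infty\le\Sigma$. Hence, for every open convex symmetric set $B$,*
$$\liminf P\{\sqrt n(\hat\theta-\theta_0)\in B\}\ge P\{\mathrm N(0,\Sigma)\in B\}.\tag{2}$$
*The region $\{\theta\in\Theta_n:R_n(\theta)\le\chi^2_{p,1-\alpha}\}$ has limiting coverage at least $1-\alpha$.*

*(b) If Assumption 3 also holds, then*
$$\sqrt n(\hat\theta-\theta_0)=\sqrt n\,\mathbb P_n\psi+o_p(1)\to_d\mathrm N(0,\Sigma).$$
*If in addition $\Sigma$ is nonsingular, then $R_n(\theta_0)\to_d\chi^2_p$.*

*(c) If $k<\infty$ and $X$ takes finitely many values, then $\mathcal N$ is finite and (b) holds without Assumption 3.*

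The right side of (1) does not depend on $P$, and it grows as slowly as we wish if $m_n$ does. In particular, $\mathcal N$ has logarithmic density zero when $K_n\log K_n=o(\log n)$. The set itself depends on $P$ and is not observed. By Theorem 2, the rate at an exceptional sample size is worse by at most the factor $K_n$.

Theorem 2 and part (c) give, for $\hat\theta$, the conclusions of Theorem 8 of [4]. The statistic $R_n$ is computed from the selected conditions, whereas that of Theorem 9 of [4] is written in terms of the unknown valid ones.

To show that these results are sharp we use the *location model*:
$$Y=\theta+\beta(X)+e,\qquad g=(Y-\theta)1\{X<\tfrac12\},\qquad\rho_1=Y-\theta .$$
Here $k=1$, $X$ is uniform on $[0,1)$, $e\sim\mathrm N(0,1)$ is independent of $X$, and $\beta$ is bounded and zero on $[0,\frac12)$. Assumption 1 holds. If $\beta=0$ on $[0,a)$ and $\beta>0$ on $(a,1)$, then Assumption 3 holds and $\Sigma=1/a$.

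Take weights $w_n\ge0$ with $\Lambda(x)=\sum_{n\le x}w_n\to\infty$, and write
$$\operatorname{Av}_Nx_n=\Lambda(N)^{-1}\sum_{n\le N}w_nx_n,\qquad c_\Lambda=\limsup_{N}\Big(1-\frac{\Lambda(N/2)}{\Lambda(N)}\Big).$$
A set of integers is *negligible* if $\operatorname{Av}_N$ of its indicator tends to zero. The function $\Lambda$ is slowly varying exactly when $c_\Lambda=0$. Estimators $T_n$ below may be randomized.

**Theorem 5 (Size of the Exceptional Set).** *(a) If $c_\Lambda=0$, then $m_n$ can be chosen, independently of $P$, so that $\mathcal N$ is negligible for every $P$ satisfying Assumption 1.*

*(b) Let $c_\Lambda>0$. In the location model, suppose that*
$$\liminf_N\operatorname{Av}_NP\{\sqrt n|T_n-\theta|\le1\}\ge P\{|\mathrm N(0,\Sigma)|\le1\}\tag{3}$$
*for every $\theta$ and every nondecreasing step function $\beta$ with finitely many steps. Then there are a fixed $\theta$ and a fixed bounded nondecreasing $\beta$ such that*
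$$\limsup_N\operatorname{Av}_NP\{\sqrt n|T_n-\theta|>C\}\ge c_\Lambda\quad\text{for every }C .$$

*Consequently, every model has an estimator satisfying (2) outside a negligible set, at each $P$ obeying Assumption 1, if and only if $\Lambda$ is slowly varying.*

Taking $w_n=1$ shows that no estimator can have exceptional sets of natural density zero at every $P$. A set with $\sum1/n<\infty$ has natural density zero. So the bound in (1) can diverge arbitrarily slowly, but cannot be replaced by a finite bound, even one depending on $P$. Likewise, the factor $K_n$ in Theorem 2 cannot be replaced by a constant.

One might hope to use the whole set $\{\beta_j=0\}$ instead of $A_j$. The next result excludes this, for any weights. It is in the spirit of the unattainable information bounds of Ritov and Bickel [14].

**Theorem 6.** *In the location model, let $T_n$ be any estimator and let $0<\eta<\frac12$. There are $\theta$ and a bounded $\beta$ with $P\{\beta(X)\neq0\}\le\eta$ and $\Sigma=2$ such that*
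$$\liminf_N\operatorname{Av}_NP\{\sqrt n|T_n-\theta|\le1\}\le P\{|\mathrm N(0,2)|\le1\}+\eta .$$

An oracle knowing $\{\beta=0\}$ would have variance at most $1/(1-\eta)$ here. For small $\eta$, no estimator can match it outside a negligible set.

## 4. Adaptive Selection of the Resolution

By Theorem 5, exact oracle behaviour along all sample sizes is impossible in general. It becomes possible if we allow a small probability of failure and let the data decide how far to trust the finer levels.

For $0\le m\le m_n$, put $\hat\theta^{(m)}=\hat\theta_{\hat S\cap\mathcal F_m}$. For a set $S$, let
$$\hat\Sigma_S=\{\hat G'(\hat\Omega+I/K_n)^{-1}\hat G\}^{-1},\qquad\hat G=\mathbb P_n\,\partial f_S(\cdot,\tilde\theta)/\partial\theta',\qquad\hat\Omega=\mathbb P_n(f_Sf_S')(\cdot,\tilde\theta).$$
Using the operator norm, and a constant $t>0$, define
$$\hat v_m=\|\hat\Sigma_{\hat S\cap\mathcal F_m}-\hat\Sigma_{\hat S}\|,\qquad B_m=\{\theta:\sqrt n|\theta-\hat\theta^{(m)}|\le t(\hat v_0\hat v_m)^{1/4}\}.$$
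Let $\hat M\le m_n$ be the largest index for which $B_0\cap\dots\cap B_{\hat M}$ is nonempty. Let $\check\theta$ be the point of this intersection nearest to $\hat\theta$. If the set-1 matrix $\hat G$ is rank deficient, put $\check\theta=\hat\theta^{(0)}$.

The intersection rule comes from adaptive smoothing [15, 16]. For a pair of nested models, the trade-off between efficiency and protection is studied in [17, 18]. In our rule the radii shrink with the information remaining at finer levels, so the cost does not accumulate over infinitely many levels.

**Theorem 7.** *(a) Whenever $\hat\Sigma_{\mathcal F_0}$ is defined,*
$$\sqrt n|\check\theta-\hat\theta^{(0)}|\le t\hat v_0^{1/2}\le t\|\hat\Sigma_{\mathcal F_0}\|^{1/2}.\tag{4}$$
*Under Assumptions 1 and 3, for every $\eta>0$ and along all sample sizes,*
$$\limsup_nP\{|\sqrt n(\check\theta-\theta_0)-\sqrt n\,\mathbb P_n\psi|>\eta\}\le\varepsilon_p(t):=2E(\chi_p^2-t^2+2)_+ .$$

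*(b) In the location model, suppose that $\limsup P\{\sqrt n|T_n-\bar Y|>1\}\le\varepsilon$ at $\theta=0$, $\beta=0$, where the sample mean $\bar Y$ is the oracle estimator. Let $z=\Phi^{-1}(1-\varepsilon)\ge5$. Then along some contiguous sequence $(\theta_n,\beta_n)$,*
$$\liminf P\{\sqrt n|T_n-\theta_n|\ge z-5\}\ge0.95 .$$

Both $\hat\theta^{(0)}$ and $\hat\Sigma_{\mathcal F_0}$ use set-1 only. By (4), $\check\theta$ is uniformly $\sqrt n$-consistent on any class where $\hat\theta^{(0)}$ is and $\hat\Sigma_{\mathcal F_0}$ is bounded in probability, whatever happens in set-2.

As $t\to\infty$, $\varepsilon_p(t)\sim4e\,P(\chi^2_p>t^2)$. Thus infinitely many doubtful conditions cost only a constant multiple of the level of a single pretest.

In the setting of (b), $\hat v_0\to_p1$, and $\varepsilon_1(t)=\varepsilon$ gives $t=z+o(1)$ as $\varepsilon\to0$. By (4), the scaled error of $\check\theta$ along the sequence in (b) is at most $t$ plus the set-1 error, which has an $\mathrm N(0,2)$ limit. The price is therefore optimal there up to an additive constant.

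## 5. Examples

*Example 1.* In the location model, replace the trusted interval by $[0,\pi)$. Let $\beta=0$ on $[0,a)$ and $\beta>0$ on $(a,1)$, where $\pi<a<1$. Since $E\rho_1\neq0$, the oracle of [4] discards $\rho_1$, and $\Sigma^*=1/\pi$. Theorem 4(b) gives variance $1/a$ outside $\mathcal N$, however flat $\beta$ is at $a$. The ratio $\Sigma/\Sigma^*=\pi/a$ can be arbitrarily small.

*Example 2.* Let $Y_0\sim\mathrm N(\theta,1)$ and $Y_j\sim\mathrm N(\gamma_j\theta+\nu_j,1)$, $j\ge1$, be independent. Suppose $\gamma\in\ell^2$ is known and $\nu\in\ell^2$ is unknown. Take $X$ constant, $g=Y_0-\theta$ and $\rho_j=2^{-j}(Y_j-\gamma_j\theta)$. Assumptions 1 and 3 hold, and
$$\Sigma^{-1}=1+\sum_{j:\,\nu_j=0}\gamma_j^2 .$$
Theorems 4 and 7 apply however quickly the nonzero $\nu_j$ tend to zero.

## Appendix: Proofs

Write $K=K_n$. Functions without a parameter argument are evaluated at $\theta_0$. Assume without loss that $\delta\le2$, and put $c=\delta/(4+2\delta)\le\frac14$. We write $\tilde O(a_n)$ for $O_p(K^Ca_n)$ with some constant $C$, so that $\tilde O(n^{-s})=o_p(1)$ for every $s>0$. Assumption 1 is in force in Lemmas A.1–A.3.

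Let the ball in Assumption 1 have radius $2r$. For $|\theta-\theta_0|\le r$ and $0<s\le r$, Taylor's formula gives $|\nabla f|\le2F/s+Hs/2$ for every $f\in\mathcal F_m$. Taking $s=\min\{r,2\sqrt{F/H}\}$ and using Hölder's inequality,
$$|\nabla f|\le F_1:=2F/r+2\sqrt{FH},\qquad EF_1^{4/3}<\infty .$$

Let $\mathcal V_m\subseteq\mathcal F_m$ consist of $\mathcal F_0$, the $\rho_j$ with mean zero, and the $\rho_j1_Q$ with $\beta_j=0$ almost surely on $Q$. Let $S_n^+$ be the nonrandom set retained when "$f$ passes" is replaced by $|b_f|\le2\tau_n$. Let $A_{j,n}^+$ be the union of its cells for $\rho_j$.

**Lemma A.1.** *(i) With probability tending to one, $\mathcal V_{m_n}\subseteq\hat S\subseteq S_n^+$.*

*(ii) Along $n\notin\mathcal N$, $P(\hat S=S_n^+)\to1$, and $\sqrt n|b_f|\le K^{-2}$ for $f\in S_n^+$.*

*(iii) For fixed $m$, $S_n^+\cap\mathcal F_m=\mathcal V_m$ for all large $n$.*

*(iv) $P_X(A_{j,n}^+\cap\{\beta_j\ne0\})\to0$ for each $j$.*

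*Proof.* By Chebyshev's inequality and the mean value theorem,
$$\max_{f\in\mathcal F_{m_n}}|\mathbb P_nf(\cdot,\tilde\theta)-b_f|\le\Big(\sum_f|\mathbb P_nf-b_f|^2\Big)^{1/2}+|\tilde\theta-\theta_0|\,\mathbb P_nF_1=O_p(\sqrt{K/n})=o_p(\tau_n).$$
This proves (i). It also proves (ii), because for $n\notin\mathcal N$ each $\sqrt n|b_f|$ is either at most $K^{-2}$ or greater than $2K$.

If $\beta_j$ is not almost surely zero on $Q$, some subcell $Q'$ has $E\rho_j1_{Q'}\ne0$, since the cells generate the Borel sets. As $\tau_n\to0$, this gives (iii).

Let $\beta_j^{(m)}$ be the conditional expectation of $\beta_j(X)$ given the level-$m$ cell of $X$. By martingale convergence, $\beta_j^{(m)}\to\beta_j$ in $L^1$. The set $A^+_{j,n}$ is a union of at most $K$ cells of level $m_n$, each with $|E\rho_j1_Q|\le2\tau_n$. Hence
$$E|\beta_j|1_{A^+_{j,n}}\le E|\beta_j-\beta_j^{(m_n)}|+2K\tau_n\to0,$$
which implies (iv). ∎

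For nonrandom $S$ with $\mathcal F_0\subseteq S\subseteq S_n^+$, put $G=E\,\partial f_S/\partial\theta'$, $\Omega=Ef_Sf_S'$ and $W=(\Omega+I/K)^{-1}$. Define
$$\Sigma_S=(G'WG)^{-1},\qquad\psi_S=-\Sigma_SG'Wf_S,\qquad\xi_S=\sqrt n\,\mathbb P_n\psi_S .$$
Quadratic minimization gives
$$u'\Sigma_Su=\min\{E(a'f_S)^2+|a|^2/K:\ -G'a=u\},\tag{A.1}$$
and the minimizer satisfies $a'f_S=u'\psi_S$.

Therefore $\Sigma_S$ decreases as $S$ grows, and so does $\hat\Sigma_S$ by the sample version of (A.1). Comparison with set-1 shows that $\Sigma_S$ is bounded. If $u=\Sigma_S^{-1/2}v$ with $|v|=1$, the minimizer has $|a|\le\sqrt K$. Consequently,
$$E\psi_S\psi_S'\le\Sigma_S,\qquad|\Sigma_S^{-1/2}\psi_S|\le KF,\qquad|\Sigma_S^{-1/2}E\psi_S|\le K\max_{f\in S}|b_f|.\tag{A.2}$$

**Lemma A.2.** *For any sequence of such sets $S$, $\hat\Sigma_S-\Sigma_S\to_p0$. If also $\xi_S=O_p(1)$, then*
$$\sqrt n(\hat\theta_S-\theta_0)=\xi_S+o_p(1),\qquad2\ell_S(\theta_0)-2\ell_S(\hat\theta_S)=\xi_S'\Sigma_S^{-1}\xi_S+o_p(1).$$

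*Proof.* All bounds are uniform in $\theta=\theta_0+u/\sqrt n$ with $|u|\le2K$. This range contains $\Theta_n$ with probability tending to one.

We use the von Bahr–Esseen inequality [19]: $E|\sum V_i|^s\le2\sum E|V_i|^s$ for independent centred $V_i$ and $1\le s\le2$. Apply it entrywise, with $s=4/3$ for the gradients and $s=1+\delta/2$ for the products. Also $\max_iF(Z_i)=O_p(n^{1/2-c})$.

Moving from $\theta_0$ to $\theta$ changes an averaged gradient by at most $|\theta-\theta_0|\mathbb P_nH$. It changes an averaged product by at most $2\max_iF(Z_i)\,|\theta-\theta_0|\,\mathbb P_nF_1$. Put $\zeta=\sqrt n\,\mathbb P_nf_S$, which is $\tilde O(1)$ because $S\subseteq S_n^+$. With $\bar f=\mathbb P_nf_S(\cdot,\theta)$, we obtain
$$\begin{aligned}\hat G(\theta)&=G+\tilde O(n^{-c}),\qquad\hat\Omega(\theta)=\Omega+\tilde O(n^{-c}),\\ \sqrt n\,\bar f&=\zeta+Gu+\tilde O(n^{-c}).\end{aligned}\tag{A.3}$$
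Both regularized inverses have norm at most $K$. Hence $\hat\Sigma_S^{-1}-\Sigma_S^{-1}=\tilde O(n^{-c})$, and the first claim follows because $\Sigma_S$ is bounded.

On the ball $|\lambda|\le n^{-1/2+c/2}$ we have $\max_i|\lambda'f_S(Z_i,\theta)|=\tilde O(n^{-c/2})$. Use $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le\frac12$. On this ball, $n^{-1}$ times the objective defining $\ell_S$ lies between the two quadratics
$$\lambda'\bar f-\tfrac12(1\pm e_n)\lambda'\{\hat\Omega(\theta)+I/K\}\lambda,\qquad e_n=\tilde O(n^{-c/2}).$$
Since $\bar f=\tilde O(n^{-1/2})$, with probability tending to one both quadratics are negative on the boundary and are maximized inside the ball. The objective is concave and vanishes at zero, so its maximum is inside as well. Together with (A.3), this gives
$$2\ell_S(\theta)=(\zeta+Gu)'W(\zeta+Gu)+o_p(1)=C_n+(u-\xi_S)'\Sigma_S^{-1}(u-\xi_S)+o_p(1),$$
where $C_n$ does not depend on $u$.

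If $\xi_S=O_p(1)$, then $\theta_0+\xi_S/\sqrt n\in\Theta_n$ with probability tending to one. The quadratic term at the minimizer is therefore $o_p(1)$. Both remaining claims follow. ∎

Define $\psi^{(m)}$ and $\Sigma^{(m)}$ like $\psi$ and $\Sigma$, with $\mathcal K$ replaced by the span $\mathcal K_m$ of the pairs $(f,\dot f)$, $f\in\mathcal V_m$. The superscript $\infty$ refers to $\psi$ and $\Sigma$ themselves.

**Lemma A.3.** *Let $\mathcal V_{m_n}\subseteq S_n\subseteq S_n^+$ be nonrandom.*

*(i) $\limsup u'\Sigma_{S_n}u\le u'\Sigma u$ for all $u$.*

*(ii) If Assumption 3 holds, or if $S_n=\mathcal V_{m_n}$, then $\Sigma_{S_n}\to\Sigma$ and $\psi_{S_n}\to\psi$ in $L^2$.*

*(iii) For fixed $m$, $\Sigma_{\mathcal V_m}\to\Sigma^{(m)}$ and $\psi_{\mathcal V_m}\to\psi^{(m)}$ in $L^2$ as $n\to\infty$. Moreover $\Sigma^{(m)}\downarrow\Sigma$, and $E\psi^{(m)}\psi^{(l)\prime}=\Sigma^{(l)}$ for $m\le l\le\infty$.*

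*Proof.* (i) Let $h$ be bounded and zero off $A_j$. Replace $h$ by its average on each level-$m$ cell on which $\beta_j$ vanishes, and by zero on the other cells. These functions converge to $h$ boundedly and almost surely. Since $F\in L^2$ and $F_1\in L^1$, it follows that $\bigcup_m\mathcal K_m$ is dense in $\mathcal K$.

So for each $\epsilon>0$, some fixed combination $f$ of members of some $\mathcal V_m$ has $Ef^2\le u'\Sigma u+\epsilon$ and $\dot f=u$. The last equality can be made exact by adding a small combination of the $g_l$. Insert the coefficients of $f$ in (A.1) and let $K\to\infty$.

(ii) The sequence $\varphi_n=u'\psi_{S_n}$ is bounded in $L^2$. It suffices to show that each weak limit point $\varphi$ satisfies $(\varphi,u)\in\mathcal K$. Indeed, along the corresponding subsequence we then have
$$u'\Sigma u\le E\varphi^2\le\liminf E\varphi_n^2\le\limsup u'\Sigma_{S_n}u\le u'\Sigma u .$$
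Uniqueness of the least-norm element gives $\varphi=u'\psi$, and convergence of the norms gives strong convergence. If $S_n=\mathcal V_{m_n}$, then $(\varphi_n,u)\in\mathcal K$, which is weakly closed, and we are done.

Now suppose Assumption 3 holds. By Lemma A.1(iv), the sets $U_{j,n}=A_{j,n}^+\setminus A_j$ have probability tending to zero. Pass to a further subsequence along which $\sum_nP_X(U_{j,n})<\infty$ for every $j$.

Let $\mathcal H$ be the Hilbert space of sequences $h=(h_j(X))_j$ with $\sum_jEh_j^2\sigma_j^2<\infty$. By Assumption 3(ii) and (iii), the map
$$\Gamma h=\Big(\sum_jh_j\rho_j,\ -\sum_jEh_jD_j\Big)$$
from $\mathcal H$ to $L^2\times\mathbb R^p$ is bounded and bounded below.

Let $\mathcal H_J$ be the closed subspace of those $h$ such that, for each $j\le J$, the function $h_j$ is constant off $A_j\cup\bigcup_{n\ge J}U_{j,n}$, with constant zero if $E\rho_j\ne0$. These subspaces decrease in $J$. Let $L$ be the finite-dimensional span of the pairs $(g_l,\dot g_l)$.

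For fixed $J$ and large $n$, the pair $(\varphi_n,u)$ lies in the closed subspace $L+\Gamma\mathcal H_J$. Hence $(\varphi,u)$ lies there too. The sets
$$\{y\in L:(\varphi,u)-y\in\Gamma\mathcal H_J\}$$
are nonempty decreasing affine subspaces of $L$, so they have a common point $y$. As $\Gamma$ is injective, $(\varphi,u)=y+\Gamma h$ with $h\in\bigcap_J\mathcal H_J$.

By the Borel–Cantelli lemma, each $h_j$ is constant off $A_j$, and the constant is zero if $E\rho_j\ne0$. Keeping finitely many $j$, and truncating the part of $h_j$ supported on $A_j$, approximates $h$ in $\mathcal H$ by the coefficients of valid functions. Thus $(\varphi,u)\in\mathcal K$.

(iii) The first two limits follow from the same arguments with $\mathcal K_m$ in place of $\mathcal K$. The limit $\Sigma^{(m)}\downarrow\Sigma$ follows from the density proved in (i). Finally, each component of $\psi^{(l)}$ is orthogonal to $\{\varphi:(\varphi,0)\in\mathcal K_l\}$, where $\mathcal K_\infty=\mathcal K$. That space contains the components of $\psi^{(m)}-\psi^{(l)}$. ∎

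The last lemma is a form of Le Cam's Bayesian argument for efficiency bounds; see [20, Chapters 8 and 10]. Put
$$\omega_a(x)=P\{|x+\mathrm N(0,1/a)|\le1\},$$
which is strictly decreasing in $|x|$. Let $\bar Y_a$ be the mean of the $Y_i$ with $X_i<a$.

**Lemma A.4.** *Fix a partition of $[0,1)$ into intervals $I_0=[0,a),I_1,\dots,I_s$ of positive length. Consider a sequence of experiments in which $X$ is uniform and $Y=\mu_r+e$ on $I_r$. Let $\mu_0=\theta$ be uniform on $[0,1]$, and let the differences $\mu_r-\theta$, $r\geq1$, be uniform on intervals of lengths $d_r$, all independently. The sample size may be random and independent of $\mu$. If $n\to\infty$ and $\sqrt n\,d_r\to\infty$ in probability, then under the joint law $\Pi$ every estimator satisfies*
$$\Pi\{\sqrt n|T_n-\theta|\le1\}=E_\Pi\,\omega_a\big(\sqrt n(T_n-\bar Y_a)\big)+o(1).$$

*Proof.* The prior of $\mu$ is uniform on a parallelepiped. The posterior is therefore a product of normal laws, centred at the group means with variances $1/n_r$, conditioned on that parallelepiped. Here $n_r$ is the size of group $r$.

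In probability, $\sqrt n$ times the distance from $\mu$ to the boundary tends to infinity. The group means are within $O_p(n^{-1/2})$ of $\mu$. So the conditioning event has normal probability tending to one. Since $n_0/n\to_pa$, the posterior of $\sqrt n(\theta-\bar Y_a)$ tends to $\mathrm N(0,1/a)$ in total variation, in probability. Take expectations. ∎

**Proof of Theorem 2.** The rate follows from $\hat\theta\in\Theta_n$. The selection claims follow from Lemma A.1(i), (iii) and (iv), since the union of the level-$m$ cells on which $\beta_j$ vanishes increases to $A_j$. ∎

**Proof of Theorem 4.** Let $n\le N$ belong to $\mathcal N$. Since $K_n\le K_N$, there is $f\in\mathcal F_{m_N}$ with $b_f\neq0$ such that
$$\frac{y_f}{4K_N^6}<n\le y_f,\qquad y_f=\frac{4K_N^2}{b_f^2}.\tag{A.4}$$
There are at most $K_N$ such intervals. The sum of $1/n$ over each is at most $1+\log(4K_N^6)$. This proves (1).

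(a) Along $n\notin\mathcal N$ we may replace $\hat S$ by $S=S_n^+$. Lemma A.1(ii) and (A.2) give
$$\sqrt n\,|\Sigma_S^{-1/2}E\psi_S|\le1/K\to0.\tag{A.5}$$
The centred vector $\phi_n=\Sigma_S^{-1/2}(\psi_S-E\psi_S)$ has covariance at most $I$, and $|\phi_n|\le K(F+EF)$. Lyapunov's condition holds because $K^{2+\delta}n^{-\delta/2}\to0$.

Pass to a subsequence along which $\operatorname{Cov}\phi_n\to V\le I$ and $\Sigma_S\to\bar\Sigma$. Lemma A.3(i) gives $\bar\Sigma\le\Sigma$. Then $\Sigma_S^{-1/2}\xi_S\to_d\mathrm N(0,V)$, and Lemma A.2 yields
$$\sqrt n(\hat\theta-\theta_0)\to_d\mathrm N(0,\bar\Sigma^{1/2}V\bar\Sigma^{1/2}),\qquad R_n(\theta_0)\to_d|\mathrm N(0,V)|^2 .$$
The first limit has covariance at most $\Sigma$, and the second is stochastically at most $\chi^2_p$. Anderson's inequality and the portmanteau theorem give (2). They also give the coverage claim, since $P(\theta_0\in\Theta_n)\to1$.

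(b) By Lemma A.3(ii) and (A.5), $\xi_S-\sqrt n\,\mathbb P_n\psi$ has mean and covariance tending to zero. Also $\Sigma_S\to\Sigma$. Apply Lemma A.2.

(c) Here the $b_f$ take finitely many values, so $\mathcal N$ is finite. For large $n$, a function passes the population test only if its mean is zero, and each cell of level $m_n$ contains at most one value of $X$. Hence $S_n^+=\mathcal V_{m_n}$. The proof of (b) now applies, using the second case of Lemma A.3(ii). ∎

**Proof of Theorem 5.** (a) By (A.4),
$$\sum_{n\in\mathcal N,\,n\le N}w_n\le K_N\sup_{x\le N}\{\Lambda(x)-\Lambda(x/(4K_N^6))\}.$$
If $K_N$ is replaced by a constant, the right side is $o(\Lambda(N))$, because $\Lambda$ is slowly varying and unbounded.

Choose increasing integers $L_m\ge e^{m^2}$ such that, with $|\mathcal F_m|$ in place of $K_N$, the right side is at most $\Lambda(N)/m$ for all $N\ge L_m$. Take $m_n=\max\{m:L_m\le n\}$, and $m_n=1$ for $n<L_1$.

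(b) Put $a_l=\frac12+2^{-l-2}$, $J_0=[a_0,1)$ and $J_l=[a_l,a_{l-1})$ for $l\ge1$. Let $\theta$ be uniform on $[0,1]$ and let $u_0,u_1,\dots$ be uniform on $[1,2]$, all independently. We will choose $s_0=1$ and $0<s_l\le s_{l-1}/2$, and set
$$\beta^{[l]}=\sum_{r\le l}u_rs_r1_{J_r},\qquad\beta=\sum_{r\ge0}u_rs_r1_{J_r}.$$
These functions are bounded and nondecreasing. Let $\Pi_{l,N}$ be the joint law in which $n\le N$ is drawn with probabilities $w_n/\Lambda(N)$ and the data follow $(\theta,\beta^{[l]})$.

Suppose $s_0,\dots,s_{l-1}$ have been fixed, and put $a=a_{l-1}$ and $\Delta=\sqrt n(T_n-\bar Y_a)$. At $\beta^{[l-1]}$ the oracle variance is $1/a$. By (3), Fatou's lemma and Lemma A.4,
$$\liminf_NE_{\Pi_{l-1,N}}\,\omega_a(\Delta)\ge\omega_a(0).$$
Therefore $\Delta\to0$ in $\Pi_{l-1,N}$-probability.

Provisionally take $s_l=h/\sqrt N$, with $h$ fixed. Given the parameters and $n$, the likelihood ratio of $\Pi_{l,N}$ to $\Pi_{l-1,N}$ has second moment
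$$\{1+|J_l|(e^{u_l^2s_l^2}-1)\}^n\le e^{4h^2}.$$
By the Cauchy–Schwarz inequality, $\Delta\to0$ in $\Pi_{l,N}$-probability as well.

Under $\Pi_{l,N}$, on the event $n>N/2$, the shift on $J_l$ contributes at least $h|J_l|/\sqrt2-o_p(1)$ to $\sqrt n(\bar Y_a-\theta)$. The errors $e_i$ contribute a term with an $\mathrm N(0,1/a)$ limit. We can therefore fix $h$ so large that, for all large $N$,
$$\Pi_{l,N}\{n>N/2,\ \sqrt n|T_n-\theta|\le l\}\le2^{-l}.\tag{A.6}$$
Choose such an $N=N_l>N_{l-1}$, with $N_0=1$, for which also
$$1-\frac{\Lambda(N_l/2)}{\Lambda(N_l)}\ge c_\Lambda-\frac1l,\qquad s_l=\frac h{\sqrt{N_l}}\le\min\Big\{\frac{s_{l-1}}2,\ \frac{2^{-l}}{\sqrt{N_{l-1}}}\Big\}.$$
This completes the induction.

We have $\sup|\beta-\beta^{[l]}|\le2s_{l+1}\le2^{-l}/\sqrt{N_l}$. By Pinsker's inequality, the laws of a sample of size $n\le N_l$ under $\beta$ and $\beta^{[l]}$ are within $2^{-l}$ in total variation. With probabilities computed under $(\theta,\beta)$, put
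$$\pi_l=\Lambda(N_l)^{-1}\sum_{N_l/2<n\le N_l}w_nP\{\sqrt n|T_n-\theta|\le l\}.$$
By (A.6), the prior mean of $\pi_l$ is at most $2^{1-l}$. Hence $\pi_l\to0$ for almost every $(\theta,u_0,u_1,\dots)$. Fix one such value. For $l\ge C$,
$$\operatorname{Av}_{N_l}P\{\sqrt n|T_n-\theta|>C\}\ge c_\Lambda-1/l-\pi_l,$$
which proves (b).

For the final assertion, sufficiency follows from (a) and Theorem 4. Conversely, suppose (2) holds outside a negligible set at every $P$ in the location model. Then (3) holds. At each $P$, the limit superior in (b) is at most $P\{|\mathrm N(0,\Sigma)|\ge C\}$, which tends to zero as $C\to\infty$. By (b), this forces $c_\Lambda=0$. ∎

**Proof of Theorem 6.** For $l\ge l_0$, let $V_l$ vanish on $[0,\frac12)$ and take independent Bernoulli$(2^{-l/2})$ values on the level-$6l$ cells of $[\frac12,1)$. Let $\theta$ and the $u_l$ be uniform on $[0,1]$, with all these variables independent. Put
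$$\beta=\sum_{l\ge l_0}2^{-l/2}u_lV_l .$$
This function is bounded and nonnegative. Almost surely it is positive on a subcell of every cell in $[\frac12,1)$, so $\Sigma=2$. By Markov's inequality we can fix $l_0$ so that $P_X(\beta\ne0)\le\eta$ with prior probability at least $1-\eta/2$.

Given a large $n$, take $l=\lceil\frac25\log_2n\rceil$. Condition on all layers other than $l$ and subtract them from the $Y_i$. The probability that two of the $X_i$ share a level-$6l$ cell is at most $n^22^{-6l}\to0$. We may therefore treat the $V_l(X_i)$ with $X_i\ge\frac12$ as independent Bernoulli variables.

Given $\theta$ and $u_l$, each such response then has the form $\theta+2^{-l}u_l+\nu+e$. Here $E\nu=0$, $|\nu|\le1$ and $E\nu^2\le2^{-3l/2}$. If $\nu^*$ is an independent copy of $\nu$, the chi-square divergence of the law of $\nu+e$ from that of $e$ is
$$Ee^{\nu\nu^*}-1\le(E\nu^2)^2\le2^{-3l}.$$
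Since $n2^{-3l}\to0$, deleting $\nu$ changes the law of the sample by $o(1)$ in total variation.

The resulting experiment has two normal groups, with means $\theta$ and $\theta+2^{-l}u_l$, and $\sqrt n\,2^{-l}\to\infty$. By Lemma A.4, the prior mean of $P\{\sqrt n|T_n-\theta|\le1\}$ is at most $\omega_{1/2}(0)+o(1)$.

Average over $n$ and apply Fatou's lemma. The limit inferior in the theorem then has prior mean at most $\omega_{1/2}(0)$. Hence at some parameter value with $P_X(\beta\ne0)\le\eta$ and $\Sigma=2$, it is at most
$$\frac{\omega_{1/2}(0)}{1-\eta/2}\le\omega_{1/2}(0)+\eta .\qquad∎$$

**Proof of Theorem 7.** (a) Inequality (4) holds because $\check\theta\in B_0$ and $0\le\hat\Sigma_{\hat S}\le\hat\Sigma_{\mathcal F_0}$.

By Lemma A.1(i), with probability tending to one,
$$\hat\Sigma_{S_n^+}\le\hat\Sigma_{\hat S}\le\hat\Sigma_{\mathcal V_{m_n}}.$$
Both bounds converge to $\Sigma$ by Lemmas A.2 and A.3(ii), along all sample sizes. For fixed $m$, $\hat S\cap\mathcal F_m=\mathcal V_m$ with probability tending to one. Lemmas A.2 and A.3(iii) therefore give
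$$\sqrt n(\hat\theta^{(m)}-\theta_0)=\sqrt n\,\mathbb P_n\psi^{(m)}+o_p(1),\qquad\hat v_m\to_pv_m:=\|\Sigma^{(m)}-\Sigma\|,$$
and $v_m\downarrow0$.

Fix $M$ such that $v_m>0$ for all $m<M$. The vectors $\sqrt n(\hat\theta^{(m)}-\hat\theta^{(M)})$, $m<M$, converge jointly to centred Gaussian vectors $\zeta_m$. By Lemma A.3(iii), these have independent increments and $\operatorname{Cov}\zeta_m\le v_mI$.

Put $b=(1+t^{-2})^2$. For each $r\ge0$, group together the indices with $b^{-r-1}<v_m/v_0\le b^{-r}$. Lévy's inequality states that the maximal norm of the partial sums of independent symmetric vectors has tail at most twice that of the full sum. Applied within group $r$, it shows that the probability that $|\zeta_m|\ge t(v_0v_m)^{1/4}$ for some $m$ in the group is at most
$$2P\{\chi_p^2\ge t^2b^{(r-1)/2}\}\le2P\{\chi_p^2\ge t^2-1+r\}.$$
The sum of these bounds over $r\ge0$ is at most $\varepsilon_p(t)$.

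Thus, with limiting probability at least $1-\varepsilon_p(t)$, the point $\hat\theta^{(M)}$ belongs to $B_0\cap\dots\cap B_M$. On that event $\hat M\ge M$, so $\check\theta\in B_M$ and
$$|\sqrt n(\check\theta-\theta_0)-\sqrt n\,\mathbb P_n\psi|\le t(v_0v_M)^{1/4}+|\sqrt n\,\mathbb P_n(\psi^{(M)}-\psi)|+o_p(1).$$
The middle term has second moment at most $pv_M$. If some $v_M$ is zero, take the first such $M$. Otherwise let $M\to\infty$. This proves (a).

(b) We use a two-point argument of the kind in [21]. Let $h=z-2$, $\theta_n=h/\sqrt n$ and $\beta_n=-2\theta_n1_{[1/2,1)}$. Under the null $\theta=0$, $\beta=0$, the log likelihood ratio is exactly $\mathrm N(-h^2/2,h^2)$, so the sequence is contiguous.

By the Neyman–Pearson lemma, an event of null probability $\pi$ has probability at least $\Phi(\Phi^{-1}(\pi)-h)$ under the alternative. Hence $\sqrt n|T_n-\bar Y|\le1$ with limiting probability at least $\Phi(2)$ under the alternative.

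Under the alternative we also have $EY=0$, so $\sqrt n\,\bar Y\le2$ with limiting probability $\Phi(2)$. When both events occur, $\sqrt n(\theta_n-T_n)\ge z-5$. Finally, $2\Phi(2)-1>0.95$. ∎

## References

[1] L. P. Hansen, "Large sample properties of generalized method of moments estimators," *Econometrica*, vol. 50, pp. 1029–1054, 1982.

[2] J. Qin and J. Lawless, "Empirical likelihood and general estimating equations," *Annals of Statistics*, vol. 22, pp. 300–325, 1994.

[3] Z. Liao, "Adaptive GMM shrinkage estimation with consistent moment selection," *Econometric Theory*, vol. 29, pp. 857–904, 2013.

[4] Y. Song, "Moment conditions selection based on adaptive penalized empirical likelihood," *Abstract and Applied Analysis*, Article ID 391719, 2014.

[5] X. Cheng and Z. Liao, "Select the valid and relevant moments: an information-based LASSO for GMM with many moments," *Journal of Econometrics*, vol. 186, pp. 443–464, 2015.

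[6] J. Chang, Z. Shi, and J. Zhang, "Culling the herd of moments with penalized empirical likelihood," *Journal of Business & Economic Statistics*, vol. 41, 2023; arXiv:2108.03382.

[7] C. Gao, S. Yang, M. Shan, W. Ye, I. Lipkovich, and D. Faries, "Improving randomized controlled trial analysis via data-adaptive borrowing," arXiv:2306.16642.

[8] H. Leeb and B. M. Pötscher, "Sparse estimators and the oracle property, or the return of Hodges' estimator," *Journal of Econometrics*, vol. 142, pp. 201–211, 2008.

[9] J. Fan and R. Li, "Variable selection via nonconcave penalized likelihood and its oracle properties," *Journal of the American Statistical Association*, vol. 96, pp. 1348–1360, 2001.

[10] G. Chamberlain, "Asymptotic efficiency in estimation with conditional moment restrictions," *Journal of Econometrics*, vol. 34, pp. 305–334, 1987.

[11] S. G. Donald, G. W. Imbens, and W. K. Newey, "Empirical likelihood estimation and consistent tests with conditional moment restrictions," *Journal of Econometrics*, vol. 117, pp. 55–93, 2003.

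[12] P. Chaussé, "Generalized empirical likelihood for a continuum of moment conditions," working paper, University of Waterloo, 2011.

[13] J. Chang, C. Y. Tang, and T. T. Wu, "A new scope of penalized empirical likelihood with high-dimensional estimating equations," *Annals of Statistics*, vol. 46, pp. 3185–3216, 2018.

[14] Y. Ritov and P. J. Bickel, "Achieving information bounds in non and semiparametric models," *Annals of Statistics*, vol. 18, pp. 925–938, 1990.

[15] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, vol. 35, pp. 454–466, 1990.

[16] A. Goldenshluger and A. Nemirovski, "On spatially adaptive estimation of nonparametric regression," *Mathematical Methods of Statistics*, vol. 6, pp. 135–170, 1997.

[17] P. J. Bickel, "Parametric robustness: small biases can be worthwhile," *Annals of Statistics*, vol. 12, pp. 864–879, 1984.

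[18] T. B. Armstrong, P. Kline, and L. Sun, "Adapting to misspecification," arXiv:2305.14265.

[19] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Annals of Mathematical Statistics*, vol. 36, pp. 299–303, 1965.

[20] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[21] L. D. Brown and M. G. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *Annals of Statistics*, vol. 24, pp. 2524–2535, 1996.
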